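\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=75pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Card}{Card}
\begin{document}

\title{Instance-optimal deterministic computation of quantiles of Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic lower and upper bounds for a quantile of $f(X)$, where $f$ is Lipschitz and costly to evaluate and the law of $X$ is known. For laws on $[0,1]^d$, under a level set assumption, Gu and Rey obtained rates that are optimal in the worst case. We give an algorithm for arbitrary laws on $\R^d$, and compare it on each instance with the best evaluation points that could be chosen knowing $f$. Suppose that the known Lipschitz bound exceeds the true constant, and that the distribution function of $f(X)$ has a positive derivative at the quantile. Then, for any $\gamma>0$ and large $n$, $\mathcal O(n)$ calls give an interval at most $2+\gamma$ times as long as the shortest one that $n$ calls can certify. The implied constant depends neither on the law nor on the level. This follows from a non-asymptotic inequality in which the factor $2$ is optimal. We recover the rates of Gu and Rey, extend them to unbounded laws, improve them for low-dimensional laws, and identify the quantity that replaces their level set constant on smooth instances.
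\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a random variable in $\R^d$ with known law $\mu$, and let $f:\R^d\to\R$ be a function with Lipschitz constant $L_f$, for which a bound $L\ge L_f$ is available. Given $\alpha\in(0,1)$, we want an interval that is guaranteed to contain
\[
q:=\inf\{t\in\R:\ F(t)\ge\alpha\},\qquad F(t):=\mathbb P(f(X)\le t).
\]
The cost is the number $N$ of calls to $f$. Gu and Rey \cite[Theorem 2.1]{GR} treat the case $X\in[0,1]^d$ under the level set assumption
\begin{equation}\label{eq:LS}
\Leb\big(x\in[0,1]^d:\ |f(x)-q|\le\delta\big)\le M\delta\qquad\text{for all }\delta>0.
\end{equation}
Their interval has length $\mathcal O(\rho^N)$ with $\rho<1$ if $d=1$, and length at most of order $\sqrt d\,L\,(ML/N)^{1/(d-1)}$ if $d>1$. They show that these rates cannot be improved for the worst triplet $(f,X,\alpha)$. For a given triplet, however, their algorithm can be far from optimal, because it refines the whole level set $\{f=q\}$, including the parts that $X$ rarely or never visits.

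Our contribution is to replace worst-case optimality by optimality on each instance. Let $w_N$ be the length of the interval returned by our algorithm. Let $e_n$ be the smallest length that can be certified by $n$ calls placed with full knowledge of $f$. We assume neither \eqref{eq:LS} nor anything about $\mu$. If $L>L_f$ and $F'(q)>0$, then for every value $\gamma\in(0,1]$ of a tuning parameter and all large $n$,
\begin{equation}\label{eq:intro}
w_N\le(2+7\gamma)\,e_n\qquad\text{as soon as }N\ge K_*n,
\end{equation}
where $K_*$ depends only on $d$, $\gamma$ and $L_f/L$ (Theorem \ref{th:opt}). No logarithmic factor is lost. The condition $F'(q)>0$ is the usual one for the central limit theorem of the Monte Carlo quantile, and Theorem \ref{th:opt} also contains a comparison that does not need it. When $X$ has a density bounded above and below on the cube, the factor $2+7\gamma$ can be replaced by $1$, with no condition on $F$.

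The algorithm of \cite{GR} descends from those of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} for minimization and of Bernard, Cohen, Guyader and Malrieu \cite{BCGM} for failure probabilities. Comparison with the best certificate is an established idea for other problems. In Lipschitz optimization it appears in Hansen, Jaumard and Lu \cite{HJL} for $d=1$. Bachoc, Cesari and Gerchinovitz \cite{BCG} characterized the cost of certified optimization in any dimension up to a logarithm, which Zhao \cite{Zhao} removed. Both characterizations use the margin $L>L_f$. Baran, Demaine and Katz \cite{BDK} studied univariate Lipschitz integration from this point of view, and Kahan \cite{Kahan} studied selection among finitely many uncertain numbers. We know of no such result for quantiles of a Lipschitz function. The difficulty specific to quantiles is that a certificate may ignore a part of the space, and that this part depends on both $f$ and $\mu$.

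Our algorithm builds from $\mu$ a fixed list of points, ranked by the mass they represent. It always calls $f$ at the first point of the list about which too little is known. Skipping uninformative points is the principle of selective sampling \cite{CAL}. The list comes from the heavy paths \cite{ST} of the dyadic tree, and the analysis uses a Whitney decomposition \cite{Stein}. Two facts drive the proof. Few points of the list can fall in Whitney cubes of small mass (Lemma \ref{lem:count}). Moreover, the mass that a certificate ignores is at most the probability of the interval it certifies (Proposition \ref{prop:lower}).

We also prove that the factor $2$ cannot be lowered in the non-asymptotic form of \eqref{eq:intro}, whatever the algorithm and however large $K_*$ is. As in \cite{GR}, computations that involve only $\mu$ are free. Our numerical constants are not optimized and are much larger than those of \cite{GR}.

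Section \ref{sec:known} presents the algorithm, states Theorems \ref{th:conv} and \ref{th:opt}, and proves the former. Section \ref{sec:unknown} deals with an unknown Lipschitz constant. Section \ref{sec:opt} proves Theorem \ref{th:opt} and the optimality of the factor $2$. Section \ref{sec:rates} derives explicit rates and compares them with those of \cite{GR}.

\section{Computation with a known Lipschitz bound}\label{sec:known}

In this section $\mu$ is any probability measure on $\R^d$, and $L>0$ is a known number with $L\ge L_f$. A function given only on a closed set containing $\supp\mu$ can be extended to $\R^d$ with the same Lipschitz constant. Our algorithm calls $f$ only on $\supp\mu$.

\subsection{Preliminaries}
The norm $|\cdot|$ is Euclidean and the balls $B(z,r)$ are closed. The volume $\omega_d$ of the unit ball satisfies
\begin{equation}\label{eq:omega}
(4/d)^{d/2}\le\omega_d\le(2\pi e/d)^{d/2}.
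\end{equation}
For a measurable $g$ and $\beta\in\R$, let $q_\beta(g)=\inf\{t\in\R:\mu(g\le t)\ge\beta\}\in[-\infty,+\infty]$. Thus $q=q_\alpha(f)$. For $\tau\ge0$ we set
\[
\Delta(\tau)=q_{\alpha+\tau}(f)-q_{\alpha-\tau}(f)\in[0,+\infty].
\]
The function $\Delta$ is nondecreasing and $\Delta(0)=0$.

\smallskip\noindent\emph{Certificates.} For a finite nonempty $S\subset\R^d$, define
\[
\underline f_S(x)=\max_{s\in S}\big(f(s)-L|x-s|\big),\qquad
\overline f_S(x)=\min_{s\in S}\big(f(s)+L|x-s|\big),
\]
and $I(S)=[q_\alpha(\underline f_S),q_\alpha(\overline f_S)]$. Since $\underline f_S\le f\le\overline f_S$, this interval contains $q$. It shrinks when $S$ grows.

Call a deterministic adaptive algorithm \emph{certified} if, when run on any $L$-Lipschitz function $g$, it returns an interval containing $q_\alpha(g)$. Algorithm 2.1 of \cite{GR} is an example. The functions $\underline f_S$ and $\overline f_S$ are $L$-Lipschitz and agree with $f$ on $S$. Hence a certified algorithm that calls $f$ on $S$ returns an interval containing $I(S)$. With $n$ calls, its length is at least
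\[
e_n:=\inf\{|I(S)|:\ 1\le\Card(S)\le n\},
\]
even if the algorithm was designed for this particular $f$.

\smallskip\noindent\emph{A covering number.} For $\eps>0$, let $h_\eps=\eps+|f-q|$, which is an $L$-Lipschitz function. For $\tau\ge0$, let $\cN(\eps,\tau)$ be the least integer $n\ge1$ for which there are $z_1,\dots,z_n\in\R^d$ with
\[
\mu\Big(\bigcup_{i=1}^nB\Big(z_i,\frac{h_\eps(z_i)}{2L}\Big)\Big)\ge1-\tau,
\]
and $+\infty$ if there is none. It is finite if $\tau>0$ or if $\supp\mu$ is bounded.

\smallskip\noindent\emph{Candidate points.} The dyadic cubes are the sets $2^j(i+[0,1)^d)$, $j\in\mathbb Z$, $i\in\mathbb Z^d$. Given such a cube $Q$ with $\mu(Q)>0$, set $Q_0=Q$, and let $Q_{i+1}$ be the child of $Q_i$ of largest mass, with ties broken lexicographically. Let $x_Q$ be the common point of the closures $\overline{Q_i}$. Then $x_Q\in\overline Q\cap\supp\mu$, and $x_{Q_i}=x_Q$ for every $i$. For $k\in\mathbb N$, we set
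\[
\cP_k=\{x_Q:\ \mu(Q)\ge2^{-k}\}.
\]
These sets increase with $k$ and depend only on $\mu$. We will see that $\Card(\cP_k)\le2^k$.

\subsection{Algorithm and main results}
Fix $\gamma\in(0,1]$ and set
\[
\kappa=\gamma/24,\qquad K=(1200/\gamma)^{d+1}.
\]
Let $w$ and $\hat q$ be the length and the midpoint of $I(S)$. A point $x$ is \emph{active for $S$} if
\[
L|x-s|>\kappa\big(w+|f(s)-\hat q|\big)\qquad\text{for every }s\in S.
\]
Testing this condition requires no new call to $f$.

\begin{algo}\label{algo:known}\quad\\
\textbf{Fix} the budget $N\ge1$.\\
Call $f$ at a point $s_1\in\bigcup_k\cP_k$ and \textbf{set} $S=\{s_1\}$.\\
\textbf{While} $\Card(S)<N$ and $|I(S)|>0$\\
\hspace*{1.5em}Find the smallest $k$ such that $\cP_k$ contains a point that is active for $S$.\\
\hspace*{1.5em}Call $f$ at the lexicographically first such point and add it to $S$.\\
\textbf{End While}\\
\textbf{Return} $I_N=I(S)$.
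\end{algo}

We write $w_N=|I_N|$. The first theorem bounds $w_N$ on every instance. The numbers $\eps$ and $\tau$ in it are not inputs of the algorithm.

\begin{theorem}\label{th:conv}
Algorithm \ref{algo:known} is well defined, and $q\in I_N$. For all $\eps>0$, $\tau\ge0$ and $N\ge K\,\cN(\eps,\tau)$,
\begin{equation}\label{eq:conv}
w_N\le\max\Big(\eps,\ (1+\gamma)\,\Delta\big((1+\gamma)\tau\big)\Big).
\end{equation}
\end{theorem}

The second theorem compares the algorithm with every certificate for the same instance.

\begin{theorem}\label{th:opt}
Assume that $\eta:=1-L_f/L>0$. Let $K_*=K(5/\eta)^d$ and $n\ge1$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Let $S$ be a nonempty set of at most $n$ points, and let $u=\mathbb P(f(X)\in I(S))$. For $N\ge K_*n$,
\[
w_N\le\max\Big(|I(S)|,\ (1+\gamma)\,\Delta\big((1+\gamma)u\big)\Big).
\]
\item Suppose that $\phi_-|t|\le|F(q+t)-\alpha|\le\phi_+|t|$ for $|t|\le t_0$, where $\phi_-,\phi_+,t_0>0$. If $e_n<\phi_-t_0/(2\phi_+)$ and $N\ge K_*n$, then
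\begin{equation}\label{eq:two}
w_N\le2(1+\gamma)^2\,\frac{\phi_+}{\phi_-}\,e_n.
\end{equation}
In particular, if $F$ is differentiable at $q$ and $F'(q)>0$, then \eqref{eq:intro} holds for all large $n$.
\item Suppose that $X$ takes values in $[0,1]^d$ and has a density $p$ with $0<p_-\le p\le p_+$ there. Then $w_N\le e_n$ for $N\ge18^d(p_+/p_-)K_*n$.
\end{enumerate}
\end{theorem}

\subsection{Proof of convergence}
Fix $\eps>0$ and write $h=h_\eps$. Call a dyadic cube $Q$ \emph{small} if
\[
L\diam Q\le\frac\kappa2\inf_Qh.
\]
Dyadic subcubes of a small cube are small, and so is every dyadic cube of diameter at most $\kappa\eps/(2L)$. The small cubes containing a given point have bounded diameter. The maximal small cubes therefore form a countable partition $\cW$ of $\R^d$.

\begin{lem}\label{lem:whitney}
Each ball $B(z,h(z)/(2L))$ meets at most $(1200/\gamma)^d$ cubes of $\cW$.
\end{lem}

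\begin{proof}
Let $W\in\cW$ meet the ball at $x$, so that $h(z)/2\le h(x)\le3h(z)/2$. Since $W$ is small, $\diam W\le h(z)/(2L)$, and $W\subset B(z,h(z)/L)$. Since the parent of $W$ is not small,
\[
2L\diam W>\frac\kappa2\big(h(x)-2L\diam W\big).
\]
This gives $L\diam W\ge\kappa h(x)/6\ge\kappa h(z)/12$. Comparing volumes and using \eqref{eq:omega}, the number of such cubes is at most $\omega_d(12\sqrt d/\kappa)^d\le(50/\kappa)^d$.
\end{proof}

The next lemma relates active points to the partition $\cW$.

\begin{lem}\label{lem:active}
Let $S$ be finite and nonempty, with $w=|I(S)|\ge\eps$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item If $W\in\cW$ and $\overline W$ meets $S$, then no point of $\overline W$ is active for $S$.
\item Let $U$ be the union of the cubes $W\in\cW$ whose closure contains a point that is not active for $S$. If $\mu(U)\ge1-\tau$, then $w\le(1+\gamma)\Delta(\tau)$.
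\end{enumerate}
\end{lem}

\begin{proof}
The function $v=w+|f-\hat q|$ is $L$-Lipschitz. Since $\eps\le w$ and $|q-\hat q|\le w/2$, we have $h\le\frac32v$. Hence
\begin{equation}\label{eq:diam}
L\diam W\le\tfrac34\kappa\,v(y)\qquad\text{for }W\in\cW,\ y\in\overline W.
\end{equation}
Taking $y\in\overline W\cap S$ proves \textbf A.

For \textbf B, let $y\in W\subset U$. There are $x\in\overline W$ and $s\in S$ with $L|x-s|\le\kappa v(s)$. By \eqref{eq:diam},
\[
L|y-s|\le\tfrac34\kappa v(y)+\kappa v(s)\le\tfrac74\kappa v(y)+\kappa L|y-s|.
\]
As $\kappa\le1/8$, this gives $L|y-s|\le2\kappa v(y)$. Both envelopes are within $2L|y-s|$ of $f$ at $y$. Therefore
\[
\psi_-\circ f\le\underline f_S\le\overline f_S\le\psi_+\circ f\quad\text{on }U,\qquad\text{where }\psi_\pm(t)=t\pm4\kappa\big(w+|t-\hat q|\big).
\]
The functions $\psi_\pm$ are strictly increasing. Write $I(S)=[a,b]$, and let $t_-=a+6\kappa w$ and $t_+=b-6\kappa w$. Both points lie in $[a,b]$, so $\psi_-(t_-)\ge a$ and $\psi_+(t_+)\le b$.

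For $t<t_+$ we have $\psi_+(t)<b$, and thus
\[
F(t)-\tau\le\mu\big(U\cap\{f\le t\}\big)\le\mu\big(\overline f_S\le\psi_+(t)\big)<\alpha.
\]
Hence $q_{\alpha+\tau}(f)\ge t_+$. Likewise,
\[
\alpha\le\mu(\underline f_S\le a)\le\tau+\mu(\psi_-\circ f\le a)\le\tau+F(t_-),
\]
so $q_{\alpha-\tau}(f)\le t_-$. It follows that $\Delta(\tau)\ge t_+-t_-=(1-\gamma/2)w\ge w/(1+\gamma)$.
\end{proof}

We now count candidate points. In the following bound, a cube of small mass contributes only in proportion to that mass, whatever $\mu$ is.

\begin{lem}\label{lem:count}
Let $Y\subset\cP_k$ have at most one point in $\overline W$ for each $W\in\cW$. Then
\[
\Card(Y)\le\sum_{W\in\cW}\min\big(1,2^k\mu(W)\big).
\]
\end{lem}

\begin{proof}
Call a dyadic cube \emph{heavy} if its mass is at least $2^{-k}$, and \emph{light} otherwise. For each $y\in Y$, choose a heavy $Q$ with $y=x_Q$, and consider the chain $Q_0\supset Q_1\supset\cdots$ that defines $x_Q$.

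Suppose first that some $Q_i$ is both heavy and small. It lies in a heavy cube $W\in\cW$, and $y\in\overline W$. The number of such points $y$ is at most the number of heavy cubes of $\cW$.

Otherwise, since $Q_i$ is small for large $i$, the chain has a last heavy cube $Q(y)$, and this cube is not small. Its heaviest child is light, so all its proper dyadic subcubes are light. Since $Q(y)$ is not small, it is a union of cubes of $\cW$ strictly contained in it, and these are light. As $y=x_{Q(y)}$, distinct points $y$ give distinct cubes $Q(y)$. None of these cubes can strictly contain another, so they are disjoint. Each has mass at least $2^{-k}$. The number of points of this second kind is thus at most $2^k\sum_{W\in\cW\text{ light}}\mu(W)$.
\end{proof}

For a constant function and $\eps$ small enough, any given finite subset of $\cP_k$ satisfies the hypothesis of Lemma \ref{lem:count}. This shows that $\Card(\cP_k)\le2^k$.

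\begin{proof}[Proof of Theorem \ref{th:conv}]
Suppose that $w=|I(S)|>0$ and that no point of $\bigcup_k\cP_k$ is active. Take $\eps=w$. Every $W\in\cW$ of positive mass has the inactive point $x_W$ in its closure, so $\mu(U)=1$. Lemma \ref{lem:active} gives $w\le(1+\gamma)\Delta(0)=0$, a contradiction. The algorithm is therefore well defined, and we already know that $q\in I(S)$.

Now fix $\eps$ and $\tau$ with $\cN(\eps,\tau)<\infty$. We may assume $\tau<1$, since otherwise the right-hand side of \eqref{eq:conv} is infinite. Let $J=(1200/\gamma)^d\cN(\eps,\tau)$. By Lemma \ref{lem:whitney}, there is a family $\cW_0\subset\cW$ of at most $J$ cubes with total mass at least $1-\tau$. If $\tau>0$, choose $k$ with $\gamma\tau/(2J)<2^{-k}\le\gamma\tau/J$. If $\tau=0$, choose $k$ such that every cube of $\cW_0$ of positive mass has mass at least $2^{-k}$. In both cases,
\begin{equation}\label{eq:sums}
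\sum_{W\in\cW:\ \mu(W)<2^{-k}}\mu(W)\le(1+\gamma)\tau,\qquad
\sum_{W\in\cW}\min\big(1,2^k\mu(W)\big)\le J+2^k\tau\le\frac{3J}\gamma.
\end{equation}

Assume that \eqref{eq:conv} fails. The algorithm has then made $N$ calls, at distinct points $s_1,\dots,s_N$. For each $i$, the set $S_i=\{s_1,\dots,s_i\}$ has $|I(S_i)|\ge w_N$, which exceeds the right-hand side of \eqref{eq:conv}. By Lemma \ref{lem:active}.B and the first bound in \eqref{eq:sums}, there is $W\in\cW$ with $\mu(W)\ge2^{-k}$ such that $x_W$ is active for $S_i$. Since $x_W\in\cP_k$, the selection rule gives $s_{i+1}\in\cP_k$ for $i<N$.

By Lemma \ref{lem:active}.A, no two of the points $s_i$ lie in the closure of the same cube of $\cW$. Lemma \ref{lem:count} and \eqref{eq:sums} now give $N-1\le3J/\gamma$. Hence $N\le4J/\gamma<K\cN(\eps,\tau)$.
\end{proof}

To apply the theorem, we bound $\cN$ by an integral. This is a standard packing argument; compare \cite[Theorem 1]{BCG}.

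\begin{lem}\label{lem:volume}
Let $E$ be a nonempty bounded Borel set with $\mu(E)\ge1-\tau$. For $z\in E$, let $B_z=B(z,h(z)/(6L))$, and let $E'$ be a Borel set containing all these balls. Suppose that a Borel measure $\nu$ and a number $m>0$ satisfy $\nu(B_z)\ge(h(z)/(6L))^m$ for all $z\in E$. Then
\[
\cN(\eps,\tau)\le\int_{E'}\Big(\frac{7L}{h}\Big)^m d\nu.
\]
\end{lem}

\begin{proof}
The Lipschitz property gives
\begin{equation}\label{eq:ball}
\tfrac56h(z)\le h\le\tfrac76h(z)\qquad\text{on }B_z.
\end{equation}
So the integral of $(7L/h)^m$ over each $B_z$ is at least $1$. Take a maximal disjoint family of these balls, with centres $z_i$. It is finite, and its size is at most the stated integral. For $x\in E$, the ball $B_x$ meets some $B_{z_i}$, so
\[
6L|x-z_i|\le h(x)+h(z_i)\le2h(z_i)+L|x-z_i|.
\]
Hence $|x-z_i|\le h(z_i)/(2L)$, and the balls $B(z_i,h(z_i)/(2L))$ cover $E$.
\end{proof}

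\section{Computation with an unknown Lipschitz constant}\label{sec:unknown}

Without a bound on $L_f$, no interval can be certified in general, but the error bounds carry over. As in \cite{CDPW,GR}, we share the budget among candidate constants. We combine the runs by Lepski's rule \cite{Lepski}. Fix weights $\pi_j>0$, $j\in\mathbb Z$, with $\sum_j\pi_j\le1$, and let $N_j=\lfloor\pi_jN\rfloor$.

\begin{algo}\label{algo:unknown}\quad\\
\textbf{For} each $j$ with $N_j\ge1$, run Algorithm \ref{algo:known} with $L=2^j$ and budget $N_j$.\\
\hspace*{1.5em}Abandon the run if two of its values violate the $2^j$-Lipschitz condition.\\
\hspace*{1.5em}Otherwise, let $I^{(j)}$ be its output.\\
Intersect the intervals $I^{(j)}$ one after another, in decreasing order of $j$.\\
\textbf{Return} a point $q^\diamond_N$ of the last nonempty intersection, or $0$ if no run was completed.
\end{algo}

\begin{theorem}\label{th:unknown}
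Algorithm \ref{algo:unknown} makes at most $N$ calls. For every $j$ with $2^j\ge L_f$ and $N_j\ge1$, we have $|q^\diamond_N-q|\le|I^{(j)}|$. Thus every upper bound on $w_{N_j}$ for $L=2^j$ also bounds $|q^\diamond_N-q|$.
\end{theorem}

\begin{proof}
We have $\sum_jN_j\le N$. Until run $j$ is abandoned, its data are those of some $2^j$-Lipschitz function, so the run is well defined. If $2^j\ge L_f$, no run of index $i\ge j$ is abandoned, and all their intervals contain $q$. The last nonempty intersection is therefore contained in $I^{(j)}$, and both $q$ and $q^\diamond_N$ lie in $I^{(j)}$.
\end{proof}

For example, take $\pi_j$ proportional to $1/((|j|+2)\ln^2(|j|+2))$, and suppose $L_f>0$. With $2L_f\le2^j<4L_f$, Theorem \ref{th:opt} applies with $\eta\ge1/2$. The budget is divided by a factor of order $\ell\ln^2\ell$, where $\ell=2+|\ln L_f|$. In \cite[Theorem 3.1]{GR} this factor is of order $\ell^2$, and $L_f\ge1$ is required.

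\section{Optimality}\label{sec:opt}

\subsection{Comparison with the best certificate}
We first show that every certificate yields a covering of the kind counted by $\cN$. The estimate of the integral over one ball, in the proof below, is the analogue for quantiles of \cite[Lemma 1]{Zhao}.

\begin{prop}\label{prop:lower}
Assume that $\eta=1-L_f/L>0$. Let $S$ be a nonempty set of at most $n$ points. Write $I(S)=[a,b]$ and $u=\mu(a\le f\le b)$, and let $\eps>0$ satisfy $\eps\ge b-a$. Let $A$ be the union and $A_0$ the intersection of the sets $\{\overline f_S\le b\}$ and $\{\underline f_S\ge a\}$. Then
\begin{equation}\label{eq:mass}
A_0\subset\{a\le f\le b\},\qquad\mu(A^c)\le\mu(A_0)\le u,
\end{equation}
and
\begin{equation}\label{eq:lower}
\cN(\eps,u)\le(5/\eta)^d\,n,\qquad\int_A\Big(\frac L{h_\eps}\Big)^ddx\le\omega_d\,\eta^{-d}\,n.
\end{equation}
\end{prop}

\begin{proof}
The inclusion follows from $\underline f_S\le f\le\overline f_S$. By the definition of $a$ and $b$, we have $\mu(\overline f_S\le b)\ge\alpha$ and $\mu(\underline f_S\ge a)\ge1-\alpha$. Thus $\mu(A)+\mu(A_0)\ge1$, which proves \eqref{eq:mass}.

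Next, $A=\bigcup_{s\in S}B(s,r_s)$, where $Lr_s=\max(b-f(s),f(s)-a)\ge0$. If the maximum is $b-f(s)$, then for $x\in B(s,r_s)$,
\[
h_\eps(x)\ge b-f(x)\ge b-f(s)-L_fr_s=\eta Lr_s.
\]
The other case is symmetric. So $h_\eps\ge\eta Lr_s$ on $B(s,r_s)$, and the integral of $(L/h_\eps)^d$ over this ball is at most $\omega_d\eta^{-d}$. This proves the second bound in \eqref{eq:lower}.

The ball $B(s,r_s)$ is covered by at most $(1+4/\eta)^d\le(5/\eta)^d$ balls of radius $\eta r_s/2$ centred in it. Each centre $z$ satisfies $\eta r_s/2\le h_\eps(z)/(2L)$. Since $\mu(A)\ge1-u$, the first bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
\textbf A. For $\eps>|I(S)|$, Proposition \ref{prop:lower} gives $K\cN(\eps,u)\le K_*n$. Apply Theorem \ref{th:conv} with $\tau=u$, and let $\eps$ decrease to $|I(S)|$.

\textbf B. The lower bound on $|F(q+t)-\alpha|$ gives $\Delta(\tau)\le2\tau/\phi_-$ for $\tau<\phi_-t_0$. Let $S$ have at most $n$ points and satisfy $|I(S)|<\phi_-t_0/(2\phi_+)$. The upper bound on $|F(q+t)-\alpha|$ gives $u\le\phi_+|I(S)|$, so $(1+\gamma)u<\phi_-t_0$. Part A then yields
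\[
w_N\le2(1+\gamma)^2(\phi_+/\phi_-)\,|I(S)|.
\]
Taking the infimum over $S$ proves \eqref{eq:two}.

If $F'(q)>0$, then $F(q)=\alpha$, and $\phi_+/\phi_-$ can be taken arbitrarily close to $1$ by reducing $t_0$. Also $e_n\le w_n\to0$ by Theorem \ref{th:conv}, because $\cN(\eps,\tau)$ is finite for $\tau>0$ and $\Delta(\tau)\to0$ as $\tau\to0$. Since $2(1+\gamma)^2<2+7\gamma$, we obtain \eqref{eq:intro}.

\textbf C. Let $E=[0,1]^d$. One point of $E$ shows that $e_n\le2L\sqrt d$. Take $\eps\in(e_n,5L\sqrt d\,]$ and a set $S$ of at most $n$ points with $|I(S)|\le\eps$. By \eqref{eq:mass}, we have $p_-\Leb(E\setminus A)\le p_+\Leb(A_0)$, and $h_\eps\le2\eps$ on $A_0$. Therefore
\[
\int_{E\setminus A}\Big(\frac L{h_\eps}\Big)^ddx\le\Big(\frac L\eps\Big)^d\frac{p_+}{p_-}\Leb(A_0)\le2^d\,\frac{p_+}{p_-}\int_A\Big(\frac L{h_\eps}\Big)^ddx.
\]
The measure $\nu=d^{d/2}\Leb|_E$ satisfies $\nu(B(z,r))\ge r^d$ for $z\in E$ and $r\le\sqrt d$. Moreover $h_\eps\le6L\sqrt d$ on $E$. Lemma \ref{lem:volume}, \eqref{eq:lower} and \eqref{eq:omega} give
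\[
\cN(\eps,0)\le(7\sqrt d)^d\Big(1+2^d\frac{p_+}{p_-}\Big)\omega_d\eta^{-d}n\le\Big(\frac{90}\eta\Big)^d\frac{p_+}{p_-}\,n.
\]
Theorem \ref{th:conv} with $\tau=0$ yields $w_N\le\eps$. It remains to let $\eps$ decrease to $e_n$.
\end{proof}

\subsection{The factor two}
In the next statement, $n$ does not depend on $N$.

\begin{prop}\label{prop:two}
Let $d\ge1$, $L=2$, $\alpha=1/2$, $T\ge6$, $\xi\in(0,1/2)$ and $n=\lceil2T/\xi\rceil+4$. For every $N\ge1$ there is a compactly supported law $\mu$ with the following property. For every certified algorithm making at most $N$ calls, there is a function $f$ with $L_f=1$ such that $f(X)$ is uniform on $[-T,T]$, $e_n\le1+4\xi$, and the algorithm returns an interval of length at least $2-2\xi$.
\end{prop}

These instances satisfy the hypotheses of \eqref{eq:two} with $\phi_-=\phi_+$, $t_0=T$ and $\eta=1/2$. So no certified algorithm satisfies \eqref{eq:two} with a constant smaller than $2$ in place of $2(1+\gamma)^2$, even if $K_*n$ is replaced by an arbitrary function of $d$, $\eta$ and $n$.

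\begin{proof}
Let $\ell=\xi/N$. Cut $[-T,T]$ into the following \emph{blocks}:
\begin{itemize}
\item two long blocks, $[-T,-\ell]$ and $[1,T]$;
\item the \emph{needle} $[-\ell,0]$;
\item finitely many \emph{grains}, each of length less than $\ell/N$, which fill $[0,1-\xi]$;
\item $N$ \emph{decoys} of length $\ell$, which fill $[1-\xi,1]$.
\end{itemize}
For each block, place on the real line a closed interval of the same length, called a \emph{site}, leaving gaps of length $4T$ between consecutive sites. Let $X=(X_1,0,\dots,0)$, where $X_1$ is uniform on the union of the sites.

Assign the needle and the decoys in any order to the $N+1$ sites of length $\ell$, and each other block to its own site. Define $f(x)=f_1(x_1)$, where $f_1$ translates each site onto its assigned block, vanishes at the midpoint of each gap, is affine on each half-gap, and is constant beyond the outermost sites. Then $L_f=1$, $|f|\le T$, and $f(X)$ is uniform on $[-T,T]$.

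Say that a call at $x$ \emph{visits} the site nearest to $x_1$, choosing the left one in case of a tie. The value $f(x)$ depends only on the block assigned to that site. Run the algorithm, and assign an unused decoy to each site of length $\ell$ when it is first visited. Then complete the assignment. This defines a function $f$ for which the needle is never visited.

Let $S$ be the set of calls, which we may assume nonempty, and let $I(S)=[a,b]$. An unvisited site is at distance at least $2T$ from $S$. On such a site, $\overline f_S\ge3T$ and $\underline f_S\le-3T$. The sites have total length $2T$, so each of the sets $\{\overline f_S\le b\}$ and $\{\underline f_S\ge a\}$ must meet them in length at least $T$.

If $b<1-\xi$, the first set meets only the site of $[-T,-\ell]$ and those of at most $N$ grains. Their total length is less than $T$, which is impossible. If $a>-1+\xi$, the second set meets the sites in length at most
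\[
(1-\xi-\ell)+(T-1)+N\ell=T-\ell,
\]
which is again impossible. Hence $b-a\ge2-2\xi$.

On the other hand, choose a set $S'$ of at most $n$ points that comes within $\xi/2$ of every point of four sites: the two long ones, that of the needle, and that of one decoy. On these sites, $\underline f_{S'}$ and $\overline f_{S'}$ are within $2\xi$ of $f$. Therefore
\[
\mu(\overline f_{S'}\le2\xi)\ge\frac12,\qquad\mu(\underline f_{S'}\ge-1-2\xi)\ge\frac{T+\ell}{2T}>\frac12.
\]
It follows that $I(S')\subset[-1-2\xi,2\xi]$.
\end{proof}

\section{Illustration: explicit rates}\label{sec:rates}

We end with three applications. We take $\gamma=1$, so that $K=1200^{d+1}$. The upper bounds of this section require only $L\ge L_f$. We will use the following consequence of Fubini's theorem. If $\nu(|f-q|\le t)\le M\min(t,T)$ for all $t>0$, where $T\le\infty$, then for $\delta,m>0$,
\begin{equation}\label{eq:fubini}
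\int\frac{d\nu}{(\delta+|f-q|)^m}\le\int_0^\infty\frac{mM\min(t,T)}{(\delta+t)^{m+1}}\,dt=M\int_0^T\frac{dt}{(\delta+t)^m}.
\end{equation}

\subsection{Rates governed by the dimension of the law}

\begin{prop}\label{prop:dim}
Let $D>0$ and $m\ge1$, and suppose that $\diam(\supp\mu)\le D$. Suppose that a Borel measure $\nu$ satisfies
\[
\nu(B(z,r))\ge r^m\quad(z\in\supp\mu,\ 0<r\le D),\qquad\nu(|f-q|\le\delta)\le M\delta\quad(\delta>0).
\]
Then, for $N\ge K$,
\[
w_N\le\frac{2LD}{e^{N/(7KML)}-1}\quad\text{if }m=1,\qquad
w_N\le7L\Big(\frac{7KML}{(m-1)N}\Big)^{\frac1{m-1}}\quad\text{if }m>1.
\]
\end{prop}

\begin{proof}
Let $\eps$ be the claimed bound. By Theorem \ref{th:conv}, it suffices to show that $\cN(\eps,0)\le N/K$. If $\eps\ge2LD$, one ball covers the support. Otherwise, apply Lemma \ref{lem:volume} with $E=\supp\mu$. On $E$ we have $|f-q|\le LD$, so the balls $B_z$ have radius at most $D/2$, and we may take $E'=\{|f-q|\le2LD\}$. By \eqref{eq:fubini},
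\[
\cN(\eps,0)\le(7L)^mM\int_0^{2LD}(\eps+t)^{-m}\,dt.
\]
The integral equals $\ln(1+2LD/\eps)$ if $m=1$, and is at most $\eps^{1-m}/(m-1)$ if $m>1$. In both cases $\cN(\eps,0)\le N/K$.
\end{proof}

If $X\in[0,1]^d$ and \eqref{eq:LS} holds, take $m=d$, $D=\sqrt d$ and $\nu=d^{d/2}\Leb|_{[0,1]^d}$, with $d^{d/2}M$ in place of $M$. This recovers \cite[Theorem 2.1]{GR}, up to absolute factors in the constant and in $\ln\rho$.

A smaller $m$ gives a faster rate, and the algorithm does not need to know $m$. For instance, let $d>1$, let $X$ be uniform on the diagonal of the cube, and let $f(x)=x_1$. Then \eqref{eq:LS} holds. The algorithm of \cite{GR} refines every cell meeting $\{x_1=q\}$, so its interval has length of order $N^{-1/(d-1)}$. Taking for $\nu$ the length measure on the diagonal shows that $w_N$ decays exponentially.

\subsection{Unbounded laws}
The rates of \cite{GR} persist on $\R^d$, with no loss due to the tails. The condition on $p$ below covers nondegenerate Gaussian and Student laws, including the Cauchy law.

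\begin{prop}\label{prop:tails}
Suppose that $X$ has a density $p(x)\le p_+(1+|x|)^{-\beta}$ with $\beta>d$, that $F'(q)>0$, and that
\[
\Leb\big(|x|\le r,\ |f(x)-q|\le\delta\big)\le Mr^{d-1}\delta\qquad(r\ge1,\ \delta>0).
\]
Then $w_N=\mathcal O(N^{-1/(d-1)})$ if $d>1$, and $w_N=\mathcal O(\rho^N)$ for some $\rho<1$ if $d=1$.
\end{prop}

\begin{proof}
Fix $\zeta\in(1,\beta-d+1)$ and let $\eps>0$ be small. The positive constants $c,C$ below do not depend on $\eps$. Set
\[
E=\{x:\ |f(x)-q|>\eps(1+|x|)^\zeta\},\qquad Z_j=\{x:\ 2^j\le1+|x|<2^{j+1}\}.
\]
The set $E$ is bounded because $\zeta>1$. Summing over the shells $Z_j$ gives
\[
\mu(E^c)\le C\eps\sum_{j\ge0}2^{j(\zeta+d-1-\beta)}=:\tau=\mathcal O(\eps).
\]
Since $h_\eps(z)\le C(1+|z|)$, every $x\in B_z$ satisfies $1+|x|\le C(1+|z|)$. By \eqref{eq:ball}, we may apply Lemma \ref{lem:volume} with $\nu=\Leb/\omega_d$, $m=d$ and
\[
E'=\{x:\ h_\eps(x)\ge c\eps(1+|x|)^\zeta\}.
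\]

If $d>1$, then $2h_\eps\ge c\eps2^{j\zeta}+|f-q|$ on $E'\cap Z_j$. Applying \eqref{eq:fubini} on each shell gives
\[
\cN(\eps,\tau)\le C\sum_{j\ge0}2^{j(d-1)}(\eps2^{j\zeta})^{1-d}=\mathcal O(\eps^{1-d}).
\]
If $d=1$, then $1+|x|$ and $|f(x)-q|$ are at most $C\eps^{-1/(\zeta-1)}$ on $E'$, and \eqref{eq:fubini} gives $\cN(\eps,\tau)=\mathcal O(\ln(1/\eps))$. Since $\Delta(2\tau)=\mathcal O(\eps)$, Theorem \ref{th:conv} concludes the proof.
\end{proof}

\subsection{The constant on smooth instances}
Let $d>1$. Suppose that $X$ has a continuous, compactly supported density $p$, that $f$ is $C^1$, and that $\nabla f$ does not vanish on $\Gamma=\{f=q\}$. Let $\sigma=|\nabla f|^{-1}\mathcal H^{d-1}|_\Gamma$, where $\mathcal H^{d-1}$ is the Hausdorff measure. Assume that $\phi:=\int p\,d\sigma>0$, and set
\[
R=\int p^{1-1/d}\,d\sigma,\qquad M_X=\frac{R^d}{\phi^{d-1}},\qquad\Lambda=\sqrt d\,L\,(M_XL)^{\frac1{d-1}}.
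\]

\begin{prop}\label{prop:renyi}
There are absolute constants $c,C>0$ such that, with $\eta=1-L_f/L$,
\[
c\,\eta^{\frac d{d-1}}\Lambda\le\liminf_{N\to\infty}N^{\frac1{d-1}}e_N\le\limsup_{N\to\infty}N^{\frac1{d-1}}w_N\le C\Lambda.
\]
\end{prop}

This is the bound of \cite{GR} with $M_X$ in place of $M$, together with a lower bound for the same instance. If $X\in[0,1]^d$ and \eqref{eq:LS} holds, then H\"older's inequality and the coarea formula give $M_X\le\sigma(p>0)\le M/2$. The ratio $M_X/M$ becomes arbitrarily small when $p$ concentrates on a small part of $\Gamma$. The number $\ln M_X$ is the R\'enyi entropy of order $1-1/d$, relative to $\sigma$, of the law of $X$ given $f(X)=q$. A similar functional appears in Zador's theorem on quantization \cite{Zador}.

\begin{proof}
For a continuous, compactly supported $g\ge0$ and $\theta>0$, let
\[
G_g(\theta)=\int\min\Big(\frac{L^d}{|f-q|^d},\frac g\theta\Big)dx.
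\]
Near $\Gamma\cap\supp g$, use $t=f-q$ as a coordinate, with finitely many charts and a partition of unity. The rest of the space contributes $\mathcal O(1)$. Substituting $t=\theta^{1/d}y$ and using dominated convergence, we get, as $\theta\to0$,
\begin{equation}\label{eq:G}
\theta^{1-1/d}G_g(\theta)\longrightarrow\int_\Gamma\int_\R\min\Big(\frac{L^d}{|y|^d},g\Big)dy\,d\sigma=\frac{2d}{d-1}\,L\int g^{1-1/d}\,d\sigma.
\end{equation}
The same coordinates give $F'(q)=\phi$. Note that $2<2d/(d-1)\le4$. Write $H=LR\,\theta^{1/d-1}$, so that
\begin{equation}\label{eq:H}
\theta H/\phi=L\,(M_XL/H)^{\frac1{d-1}}.
\end{equation}

\emph{Upper bound.} Let $g(x)=\max_{B(x,r)}p$, with $r>0$ so small that $\int g^{1-1/d}d\sigma<5R/4$. By \eqref{eq:G}, we have $G_p(\theta)\le G_g(\theta)\le5H$ for small $\theta$. The set $E=\{p\,|f-q|^d\ge L^d\theta\}$ satisfies $\mu(E^c)\le\theta G_p(\theta)\le5\theta H$.

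Let $\eps\le1$, $z\in E$ and $x\in B_z$. If $h_\eps(x)\le5Lr$, then \eqref{eq:ball} gives $|x-z|\le r$, and
\[
\frac{g(x)}\theta\ge\frac{p(z)}\theta\ge\Big(\frac L{h_\eps(z)}\Big)^d\ge\Big(\frac{5L}{6h_\eps(x)}\Big)^d.
\]
At such points, $(7L/h_\eps)^d$ is at most $9^d$ times the integrand of $G_g(\theta)$. The other points of the compact set $E'=\bigcup_{z\in E}B_z$ lie in a bounded set independent of $\theta$ and $\eps$, and satisfy $7L/h_\eps\le7/(5r)$. Lemma \ref{lem:volume} with $\nu=\Leb/\omega_d$ therefore gives, for small $\theta$ and all $\eps\le1$,
\[
\cN(\eps,5\theta H)\le6\cdot9^dH/\omega_d.
\]
Choose $\theta$ such that $N=6K9^dH/\omega_d$. Apply Theorem \ref{th:conv} and let $\eps\to0$. As $N\to\infty$, we obtain $w_N\le2\Delta(10\theta H)=(40+o(1))\,\theta H/\phi$. By \eqref{eq:omega}, $\omega_d^{-1/(d-1)}$ is comparable to $\sqrt d$ up to absolute constants. The upper bound now follows from \eqref{eq:H}.

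\emph{Lower bound.} We may assume $\eta>0$. Let $\eps>e_N$, and take a set $S$ of at most $N$ points with $|I(S)|\le\eps$. Let $A$ be as in Proposition \ref{prop:lower}, and let $V=\{|f-q|\le\eps\}$. On $A\setminus V$ we have $h_\eps\le2|f-q|$, and \eqref{eq:mass} gives $\mu(A^c\cup V)\le2\mu(V)$. By \eqref{eq:lower},
\[
G_p(\theta)\le\omega_d(2/\eta)^dN+2\mu(V)/\theta.
\]
Choose $\theta$ such that $H=\omega_d(2/\eta)^dN$. For large $N$, \eqref{eq:G} gives $G_p(\theta)\ge2H$, so $2\mu(V)\ge\theta H$. Now $e_N\le w_N\to0$, and $\mu(V)\le3\phi\eps$ for small $\eps$. Letting $\eps$ decrease to $e_N$ gives $e_N\ge\theta H/(6\phi)$ for large $N$. We conclude by \eqref{eq:H} and \eqref{eq:omega}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCG} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

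\bibitem{BDK} I.~Baran, E.~D. Demaine, and D.~A. Katz. Optimally adaptive integration of univariate Lipschitz functions. \emph{Algorithmica}, 50:255--278, 2008.

\bibitem{BCGM} L.~Bernard, A.~Cohen, A.~Guyader, and F.~Malrieu. Recursive estimation of a failure probability for a Lipschitz function. \emph{SMAI Journal of Computational Mathematics}, 8:75--97, 2022.

\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Finding the minimum of a function. \emph{Methods and Applications of Analysis}, 20(4):365--382, 2014.

\bibitem{CAL} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15:201--221, 1994.

\bibitem{GR} Y.~Gu and C.~Rey. Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638, 2024.

\bibitem{HJL} P.~Hansen, B.~Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Mathematics of Operations Research}, 16:334--350, 1991.

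\bibitem{Kahan} S.~Kahan. A model for data in motion. In \emph{Proceedings of the 23rd ACM Symposium on Theory of Computing}, 1991.

\bibitem{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466, 1990.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26:362--391, 1983.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Zador} P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory}, 28:139--149, 1982.

\bibitem{Zhao} R.~Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\end{thebibliography}

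\end{document}
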